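# Generalized Information Bottleneck for Discrete Variables: An Approximation Scheme below Rényi Order One and Conditional Hardness above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) is a nonconvex problem, and replacing Shannon information with Rényi or Jeffreys information has been proposed as a route to approximate solutions. Here we determine which of these generalized problems admit polynomial-time approximation schemes on arbitrary finite alphabets. For every fixed rational order $0<q<1$, we give a deterministic scheme that solves the Rényi IB to any fixed relative accuracy. It applies to every source and every rate, competes with all stochastic encoders, and also locates the first critical tradeoff parameter. Under the randomized exponential time hypothesis, the frontier for a fixed order $q>1$ cannot be approximated in polynomial time even within a polylogarithmic factor, and the Jeffreys frontier has no polynomial-time approximation scheme. Finally, for fixed $q<1$, Rényi IB solutions lie within a factor $O(\log(1/\min_xP_X(x)))$ of the Shannon frontier, and this order is attained.

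## I. Information bottleneck

A good representation keeps what a task needs and discards the rest. The IB method [1] makes this precise by asking for an encoding $T$ of the data $X$ that solves

$$\min_{P_{T|X}}\ I(T;X)-\beta I(T;Y),\tag{1}$$

where $Y$ is the variable to be predicted.

Global solutions of Eq. (1) are difficult to obtain. Alternating minimization [1] and variational methods [2] can stop at local optima, and the problem is NP-hard at inverse-polynomial accuracy [3]. Convex envelopes [4] and alphabet reduction [5] help when one alphabet is small, and jointly Gaussian variables admit a closed form [6].

One can also change the correlation measure. Bottlenecks based on $f$-informations [7] and on Rényi entropy [8] have both been studied. Ngampruetikorn and Schwab [9] considered Rényi and Jeffreys informations and solved the resulting problems for Gaussian variables within the family of noisy linear encoders. Their solutions lie close to the Shannon frontier, which led them to suggest these measures as a way to approximate the original IB.

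For general data, this strategy raises two questions. Can the generalized problem be solved efficiently? If so, how good is its solution on the Shannon information plane?

In this work we answer both for finite alphabets of unrestricted size. For fixed rational $0<q<1$, the Rényi IB has a polynomial-time approximation scheme (Theorem 1). Assuming the randomized exponential time hypothesis, no order $q>1$ has one (Theorem 2), and neither does the Jeffreys IB (Theorem 3). For the tractable orders, the worst-case loss on the Shannon plane is logarithmic in $1/\min_xP_X(x)$ (Theorem 4). We know of no earlier polynomial-time approximation scheme for the Rényi IB with both alphabets unrestricted.

Our algorithm uses two known ideas. A power substitution reveals hidden convexity in norms of nonnegative matrices [10], and a few leading singular directions can be enumerated [11]. Neither suffices here, because the substitution makes the normalization of a posterior nonconvex and a channel can have many large singular values. The new step relaxes the normalization and then restores it by memorizing a single input. Our lower bounds start from hardness results for hypercontractive norms [12,13] and from Khot's quasi-random PCP [14].

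## II. Divergence-based correlation measures

Let $X$ take $n\ge2$ values, with law $\mu$ and $\mu_{\min}=\min_x\mu(x)>0$. Assume that $P_Y$ also has full support. Brackets $\langle\cdot\rangle$ denote averages over $\mu$ or $P_Y$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Define

$$\ell_x(y)=\frac{P_{Y|X}(y|x)}{P_Y(y)},\qquad \mathsf Ph=\sum_x\mu(x)h(x)\ell_x .$$

An encoder has any finite number of symbols $t$. We describe it by their probabilities $\pi_t$ and their *posteriors* $h_t=P_{X|T=t}/\mu$. The only constraints are $\pi_t\ge0$, $h_t\ge0$, $\langle h_t\rangle=1$ and $\sum_t\pi_th_t=1$. The Shannon, Rényi and Jeffreys informations of Ref. [9] read

$$I(T;X)=\sum_t\pi_t\langle\varphi(h_t)\rangle,\qquad I_q(T;X)=\frac{\ln\sum_t\pi_t\langle h_t^q\rangle}{q-1},\qquad J(T;X)=\frac12\sum_t\pi_t\langle\psi(h_t)\rangle,$$

where $\varphi(z)=z\ln z-z+1$ and $\psi(z)=(z-1)\ln z$. Replacing $h_t$ by $\mathsf Ph_t$ gives the information between $T$ and $Y$.

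The frontier of a measure $\Omega$ is

$$F(R)=\sup\{\Omega(T;Y):\ \Omega(T;X)\le R\}.$$

We write $F_1$, $F_q$ and $F_J$ for the three cases. An instance consists of a rational table $P_{XY}$ and a rational $R>0$, and $L$ denotes its length in bits.

The *randomized exponential time hypothesis* (rETH) states that no bounded-error algorithm decides 3-SAT with $N$ variables and $O(N)$ clauses in time $2^{o(N)}$; see Ref. [15].

## III. Rényi information of order $q<1$

Fix $0<q<1$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. The convex function

$$f(z)=qz+1-q-z^q$$

satisfies

$$c\min\{(z-1)^2,|z-1|\}\le f(z)\le C\min\{(z-1)^2,|z-1|\}\qquad(z\ge0).\tag{2}$$

We work with an increasing transform of Rényi information,

$$H(T;X)=\sum_t\pi_t\langle f(h_t)\rangle=1-\sum_t\pi_t\langle h_t^q\rangle=1-e^{-(1-q)I_q(T;X)},$$

and with its frontier $G(r)=\max\{H(T;Y):H(T;X)\le r\}$. The maximum exists by Carathéodory's theorem and compactness.

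Replacing $T$ by a blank symbol with probability $\theta$, independently of $X$, multiplies both $H(T;X)$ and $H(T;Y)$ by $1-\theta$. We call this *thinning*. It gives $G(sr)\le sG(r)$ for $s\ge1$.

### A. Revealing the input

Let $\omega(x)=\langle f(\ell_x)\rangle$, so that $\langle\omega\rangle=H(X;Y)$. The next bound will turn additive errors into relative ones.

**Lemma 1.** *If $0\le\rho(x)\le1$ and $\langle\rho\rangle\le r$, then $\langle\rho\,\omega\rangle\le2G(r)$.*

*Proof.* Let $T$ reveal $x$ with probability $\rho(x)$ and be blank otherwise. Then $H(T;Y)\ge\langle\rho\omega\rangle$. The blank has probability $\pi=1-\langle\rho\rangle$, and its posterior obeys

$$\pi\langle h^q\rangle=\pi^{1-q}\langle(1-\rho)^q\rangle\ge\pi^2\ge1-2r.$$

Hence $H(T;X)\le2r$, and $\langle\rho\omega\rangle\le G(2r)\le2G(r)$. ∎

### B. Memorizing part of a posterior

Fix $0<\delta\le1/2$ and put $D=\delta^{-2}$. Split $\mathsf P=\mathsf P_{\le}+\mathsf P_{>}$, where the two parts use the kernels $\ell_x\mathbf 1\{\ell_x\le D\}$ and $\ell_x\mathbf 1\{\ell_x>D\}$. For a posterior $h$ and a function $0\le w\le h$, define

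$$\begin{aligned}V(h,w)&=1-\langle(\mathsf P_{>}w+\mathsf P_{\le}h)^q\rangle\\&=\langle f(\mathsf P_{>}w+\mathsf P_{\le}h)\rangle+q\langle\mathsf P_{>}(h-w)\rangle.\end{aligned}\tag{3}$$

The function $w$ need not be normalized. The next lemma shows that a valid encoder nevertheless achieves nearly the relevance $V(h,w)$ at nearly the cost $1-\langle w^q\rangle$.

**Lemma 2.** *Let $T=(\pi_t,h_t)$ be an encoder and let $0\le w_t\le h_t$. There is an explicit encoder $T'$, with at most $n+1$ symbols for each $t$, such that*

- *(a) $H(T';X)\le(1+\delta/q)\sum_t\pi_t(1-\langle w_t^q\rangle)$;*
- *(b) $H(T';Y)\ge H(T;Y)$;*
- *(c) $H(T';Y)\ge(1-2\delta^{1-q}/q)\sum_t\pi_tV(h_t,w_t)$;*
- *(d) each posterior arising from $t$ is at most $2w_t$, except possibly at one point.*

*Proof.* Fix $t$ and drop the index. Put $\sigma=h-w$, $s=\langle\sigma\rangle$ and $\tau=\max(s,\delta)$. Define a random function by

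$$g=\begin{cases}w+\tau\mathbf 1_x/\mu(x)&\text{with probability }\mu(x)\sigma(x)/\tau,\text{ for each }x,\\ w&\text{with probability }1-s/\tau.\end{cases}$$

Then $\mathbb Eg=h$. The mass $Z=\langle g\rangle$ equals $1$ if $s\ge\delta$, and otherwise takes the values $1-s$ and $1-s+\delta$. In both cases $\mathbb EZ=1$, $\operatorname{Var}Z\le\delta s$ and $1/2\le Z\le2$.

Give the symbol $(t,g)$ the probability $\pi_t\Pr(g)Z$ and the posterior $g/Z$. Since $\mathbb Eg=h$, this defines an encoder, and (d) holds.

For (a), use $z^{1-q}\ge1+(1-q)(z-1)-(z-1)^2$ to obtain

$$\mathbb E[Z^{1-q}\langle g^q\rangle]\ge\mathbb E[Z^{1-q}]\langle w^q\rangle\ge\langle w^q\rangle-\delta s.$$

The claim follows because $1-\langle w^q\rangle=\langle f(w)\rangle+qs\ge qs$.

The map $(z,u)\mapsto z^{1-q}u^q$ is concave. Jensen's inequality gives $\mathbb E[Z^{1-q}(\mathsf Pg)^q]\le(\mathsf Ph)^q$, which proves (b).

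For (c), every nonzero value of $\mathsf P_{>}(g-w)$ exceeds $\tau D\ge1/\delta$. Subadditivity of the $q$th power therefore gives

$$(\mathsf Pg)^q\le(\mathsf P_{>}w+\mathsf P_{\le}g)^q+\delta^{1-q}\mathsf P_{>}(g-w).$$

Multiply by $Z^{1-q}$ and average. Applying Jensen's inequality to the first term and $Z\le2$ to the second yields

$$1-\mathbb E[Z^{1-q}\langle(\mathsf Pg)^q\rangle]\ge V(h,w)-2\delta^{1-q}\langle\mathsf P_{>}\sigma\rangle.$$

By Eq. (3), $\langle\mathsf P_{>}\sigma\rangle\le V(h,w)/q$. ∎

## IV. Rényi information bottleneck for $q<1$

**Theorem 1.** *Fix a rational $q\in(0,1)$ and $\varepsilon\in(0,1)$. There is a deterministic algorithm that, for every finite source and every $R$, outputs an encoder with*

$$I_q(T;X)\le R,\qquad I_q(T;Y)\ge(1-\varepsilon)F_q(R).$$

*Its running time is $C_{q,\varepsilon}L^{O(1)}$, with an exponent independent of $\varepsilon$. If $X$ and $Y$ are dependent, the critical parameter $\beta_c=\inf_T I_q(T;X)/I_q(T;Y)$ can be approximated within a factor $1+\varepsilon$ in the same time.*

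We first approximate $G(r)$ for $0<r\le1$. The part $\mathsf P_{\le}$ is handled by enumeration and the part $\mathsf P_{>}$ by convex programming.

### A. Bounded likelihood ratios

**Lemma 3.** *For each integer $K\ge1$, one can construct a set $\mathcal N$ of $n(2K)^{O(K)}\ln(D/r)$ nonnegative functions of $y$ with the following property. Some encoder satisfies $H(T;X)\le r$, $H(T;Y)\ge(1-C\delta^{1-q})G(r)$ and*

$$\sum_t\pi_t\min_{v\in\mathcal N}\|\mathsf P_{\le}h_t-v\|^2\le CD^2G(r)/K.\tag{4}$$

*Proof.* Start from an optimal encoder and take $w_t=\min(h_t,D)$. Since $D\ge4$, Eq. (2) gives

$$h_t^q-w_t^q\le D^{q-1}(h_t-w_t)\le C\delta^{1-q}f(h_t).$$

Apply Lemma 2(a,b,d) and thin the result to restore the budget $r$. This gives an encoder with the stated cost and relevance, in which each posterior is at most $2D$ outside one point.

Write such a posterior as

$$h=1+\phi+\tau\mathbf 1_x/\mu(x),\qquad\phi=\min(h,2D)-1,\qquad0\le\tau\le1.$$

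By Eq. (2), $\|\phi\|^2\le CD\langle f(h)\rangle$ and $\tau\le C\langle f(h)\rangle$.

Let $a_x=\ell_x\mathbf 1\{\ell_x\le D\}-1$ and $A\phi=\sum_x\mu(x)\phi(x)a_x$. Because $\langle h-1\rangle=0$,

$$\mathsf P_{\le}h=\mathsf P_{\le}1+A\phi+\tau a_x.$$

Eq. (2) also gives $\|a_x\|^2\le CD\omega(x)$. The Hilbert–Schmidt norm of $A$ thus obeys $\|A\|_{\rm HS}^2\le CD\langle\omega\rangle$. If $\Pi$ projects onto the leading $\min(K,n)$ right singular vectors of $A$, then

$$\|A(\phi-\Pi\phi)\|^2\le\|A\|_{\rm HS}^2\|\phi\|^2/K.$$

Consider the scales $b=2^i\sqrt r$ for $0\le i\le\lceil\log_2(2D/\sqrt r)\rceil$. At each scale, list the vectors $\hat\phi$ in the range of $\Pi$ whose coordinates in the singular basis are multiples of $b/K$ in $[-b,b]$. At the smallest scale with $b\ge\|\phi\|$, some listed vector satisfies

$$\|\Pi\phi-\hat\phi\|^2\le(4\|\phi\|^2+r)/K.$$

Rounding $\tau$ down to a multiple $\hat\tau$ of $1/K$ gives $(\tau-\hat\tau)^2\le\tau/K$.

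Let $\mathcal N$ consist of the functions $(\mathsf P_{\le}1+A\hat\phi+\hat\tau a_x)_+$, over all listed $\hat\phi$, all $\hat\tau$ and all $x$. Taking the positive part cannot increase the distance to $\mathsf P_{\le}h\ge0$. Hence

$$\min_{v\in\mathcal N}\|\mathsf P_{\le}h-v\|^2\le\frac{CD}K\Big[\langle\omega\rangle(\|\phi\|^2+r)+\tau\omega(x)\Big].$$

The average of the bracket over $t$ is at most $CDr\langle\omega\rangle+\langle\rho\omega\rangle$, where $\rho=\sum_t\pi_t(h_t-2D)_+$. We have $\rho\le1$ and $\langle\rho\rangle\le Cr$. Lemma 1 bounds both $r\langle\omega\rangle$ and $\langle\rho\omega\rangle$ by $CG(r)$, which proves Eq. (4). ∎

### B. A convex program

For $0<\varepsilon\le1/2$ and $\Gamma=C\varepsilon^{-2/q}$, we have (see Appendix A)

$$f(z')\ge(1-\varepsilon)f(z)-\Gamma(z-z')^2\qquad(z,z'\ge0).\tag{5}$$

Choose $\delta=\varepsilon^{1/(1-q)}$ and $K=\lceil\Gamma D^2/\varepsilon\rceil$. For $v\in\mathcal N$, define

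$$S_v(h,w)=(1-\varepsilon)\Big[\langle f(\mathsf P_{>}w+v)\rangle+q\langle\mathsf P_{>}(h-w)\rangle\Big]-\Gamma\|v-\mathsf P_{\le}h\|^2.$$

Applying Eq. (5) in each direction gives

$$S_v(h,w)\le V(h,w),\tag{6}$$

$$S_v(h,h)\ge(1-\varepsilon)^2\langle f(\mathsf Ph)\rangle-2\Gamma\|v-\mathsf P_{\le}h\|^2.\tag{7}$$

The terms linear in $w$ cancel inside the square bracket. In the variable $u=w^q$, the bracket equals

$$1-q+q\langle v+\mathsf P_{>}h\rangle-\big\langle(v+\mathsf P_{>}u^{1/q})^q\big\rangle.$$

For each $y$, the quantity $(v+\mathsf P_{>}u^{1/q})^q$ is a weighted $\ell^{1/q}$ norm of the vector $(1,u)$. It is convex because $1/q>1$. Thus $S_v$ is jointly concave in $(h,u)$.

For each $v\in\mathcal N$, introduce nonnegative vectors $g_v$ and $U_v$ indexed by $x$, and put $\pi_v=\langle g_v\rangle$. Consider the program

$$\begin{aligned}\text{maximize}\quad&\sum_v\pi_v\,S_v\big(g_v/\pi_v,\ (U_v/\pi_v)^{1/q}\big)\\ \text{subject to}\quad&\sum_vg_v=1,\qquad U_v\le\pi_v^{1-q}g_v^q,\qquad\sum_v\langle U_v\rangle\ge1-r.\end{aligned}\tag{8}$$

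Terms with $\pi_v=0$ are zero. Each summand is the perspective of a concave function, so it is concave and homogeneous of degree one in $(g_v,U_v)$. The middle constraint defines a convex cone. Therefore (8) is a convex program.

*Its value is at least $(1-C\varepsilon)G(r)$.* Take the encoder of Lemma 3 and assign each $t$ to its nearest $v$. Let $(g_v,U_v)$ be the sum of $(\pi_th_t,\pi_th_t^q)$ over the symbols assigned to $v$. This point is feasible. A concave function that is homogeneous of degree one is superadditive, so Eqs. (4) and (7) bound the objective below by

$$(1-\varepsilon)^2(1-C\varepsilon)G(r)-C\Gamma D^2G(r)/K\ge(1-C\varepsilon)G(r).$$

*Every feasible point yields an encoder of nearly the same value.* Put $h_v=g_v/\pi_v$ and $w_v=(U_v/\pi_v)^{1/q}$. The constraints say that $(\pi_v,h_v)$ is an encoder, that $w_v\le h_v$, and that $\sum_v\pi_v(1-\langle w_v^q\rangle)\le r$. By Lemma 2(a,c) and Eq. (6), we obtain an encoder with cost at most $(1+C\varepsilon)r$ and relevance at least $1-C\varepsilon$ times the objective. Thinning restores the budget $r$.

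Solving (8) and rescaling $\varepsilon$ therefore gives

$$H(T;X)\le r,\qquad H(T;Y)\ge(1-\varepsilon)G(r)\tag{9}$$

in time $\exp(C\varepsilon^{-C})L^{O(1)}$. Appendix A treats numerical precision.

### C. Returning to Rényi information

We may assume $R\le\ln n$, since otherwise $T=X$ is feasible and optimal. Put $r=1-e^{-(1-q)R}$ and $\alpha=1-G(r)$, so that $(1-q)F_q(R)=\ln(1/\alpha)$. Data processing gives $\alpha\ge\max\{1-r,\,1-H(X;Y)\}$.

Revealing $X$ with probability $r$ is feasible and gives

$$1-H(T;Y)=1-rH(X;Y)\le2\alpha.$$

If $\alpha\le2^{-1/\varepsilon}$, this encoder already meets the guarantee of Theorem 1.

Otherwise, use Eq. (9) with accuracy $\varepsilon'=\varepsilon2^{-1/\varepsilon}$. The loss in $(1-q)I_q(T;Y)$ is at most

$$\varepsilon'G(r)/\alpha\le\varepsilon G(r)\le\varepsilon\ln(1/\alpha).$$

The algorithm outputs the better of these two encoders. Appendix B treats $\beta_c$ and completes the proof of Theorem 1. ∎

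## V. Rényi information bottleneck for $q>1$

**Theorem 2.** *Assume rETH, and fix $1<q<\infty$ and $0<\kappa<1/2$. No polynomial-time algorithm approximates $F_q(R)$ on all instances within a factor $\exp((\ln L)^\kappa)$.*

For a matrix $A$ with rows $a_1,\dots,a_s\in\mathbb R^m$, write

$$\|A\|_{2\to p}=\max_{|v|=1}\Big(\frac1s\sum_i|a_i\cdot v|^p\Big)^{1/p}.$$

We use a result of Barak et al. [12] for $p=4$, extended to even $p\ge4$ by Brandão and Harrow [13, Appendix B]:

> For fixed even $p\ge4$ and any $\Delta\ge2$, 3-SAT with $N$ variables and $O(N)$ clauses reduces to distinguishing two values of $\|A\|_{2\to p}$ whose ratio is $\Delta$. The matrix has size $\exp(\sqrt N\operatorname{polylog}(N)\ln\Delta)$ and is constructed in time polynomial in that size.

*Proof of Theorem 2.* Choose an even $p\ge4$ with $p\ge\max(q,2)/(q-1)$. Append the rows $-a_i$, and add zero rows until $s$ is a power of two. This changes the norm by a factor of at most two. Rescale so that all entries lie in $[-1/2,1/2]$.

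For each $K\le s$ we build a source. Let $X$ be a uniform polynomial of degree less than $p$ over the field with $s$ elements. Its values $X_1,\dots,X_K$ at $K$ distinct points are uniform, $p$-wise independent row indices.

Concatenate the selected rows into $\mathbf a(X)=(a_{X_1},\dots,a_{X_K})\in\mathbb R^{Km}$. Let $Y=(l,\pm)$ with conditional probability $(1\pm\mathbf a_l(X))/(2Km)$. Then $Y$ is uniform, and $\mathsf Ph(l,\pm)=1\pm\langle h\mathbf a_l\rangle\in[1/2,3/2]$. Up to factors depending only on $q$, it follows that

$$Km\,I_q(T;Y)\asymp E(T):=\sum_t\pi_t|\langle h_t\mathbf a\rangle|^2.\tag{10}$$

Let $E_K$ be the maximum of $E(T)$ subject to $I_q(T;X)\le\ln(8K)$.

*Upper bound.* For a unit vector $v=(v_1,\dots,v_K)$, the variables $v_i\cdot a_{X_i}$ are symmetric. The $p$th moment of their sum is the same as under full independence. The Khintchine and Minkowski inequalities give $\|v\cdot\mathbf a\|_p^2\le p\|A\|_{2\to p}^2$.

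Let $p'=p/(p-1)\le q$. Monotonicity of Rényi divergence in its order gives $\|h\|_{p'}^p\le\langle h^q\rangle^{1/(q-1)}$. Since $2/(p(q-1))\le1$, the Hölder and Jensen inequalities yield

$$E(T)\le p\|A\|_{2\to p}^2\sum_t\pi_t\langle h_t^q\rangle^{2/(p(q-1))}\le p(8K)^{2/p}\|A\|_{2\to p}^2.$$

*Lower bound.* Take a unit vector $v$ attaining the norm, and sort the values $a_i\cdot v$ as $z_1\ge z_2\ge\cdots$. By symmetry, $\|A\|_{2\to p}^p=(2/s)\sum_{j\le s/2}z_j^p$. Hence some $j\le s/2$ satisfies

$$\theta z_j^p\ge\frac{\|A\|_{2\to p}^p}{2(1+\ln s)},\qquad\theta=j/s.$$

Choose $K=\lfloor1/(2\theta)\rfloor$, so that $1/4\le K\theta\le1/2$. Set $T=i$ if $X_i$ is the only coordinate that selects one of the top $j$ rows, and set $T=0$ otherwise.

Pairwise independence gives $\Pr(T=i)\ge\theta/2\ge1/(8K)$ for $i\ge1$. Also $\Pr(T=0)\ge1/2$. Every posterior is therefore at most $8K$, and the encoder is feasible. Projecting the $i$th block onto $v$ gives

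$$E_K\ge\frac{K\theta}2z_j^2\ge\frac18\Big(\frac K{1+\ln s}\Big)^{2/p}\|A\|_{2\to p}^2.$$

Thus $\max_KK^{-2/p}E_K$ determines $\|A\|_{2\to p}^2$ within a factor $O(\sqrt{\ln s})$. By Eq. (10), an approximation algorithm for $F_q$ approximates this maximum using $s$ instances of polynomial size.

Take $\Delta=\exp(N^{\kappa'})$ with $\kappa<\kappa'<1/2$. The instances have size $2^{o(N)}$, and the total approximation factor is $\exp(O(N^\kappa))=\Delta^{o(1)}$. We could therefore decide 3-SAT in time $2^{o(N)}$. ∎

## VI. Jeffreys information bottleneck

**Theorem 3.** *Assume rETH. There are constants $R,\varepsilon_0>0$ such that no polynomial-time algorithm approximates $F_J(R)$ for all finite sources within a factor $1+\varepsilon_0$.*

We use Khot's quasi-random PCP [14] in the following form:

> For every $\xi>0$, there are constants $d$ and $a_1>a_0>0$ and a randomized reduction running in time $2^{O(N^\xi)}$. It maps a SAT instance of size $N$ to the law of a $d$-tuple $Q$ over $[m]$, each entry of which is uniform. If the instance is satisfiable, some set $S$ of size $m/2$ has $\Pr(Q\subset S)\ge a_1$. Otherwise, every such set has $\Pr(Q\subset S)\le a_0$.

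*Proof of Theorem 3.* Fix $\xi=1/2$. We first extend the gap to sets of all sizes. For $S\subset[m]$, write $b=1-|S|/m$ and $z=2b-1$. In the unsatisfiable case, uniformity of the entries gives $\Pr(Q\subset S)\le a_0+d|z|/2$.

Append $j$ independent uniform entries to $Q$. For the enlarged tuple, let $\alpha(S)=-\ln\Pr(Q\subset S)$. Since $-\ln(1-z)\ge z+z^2/8$ on $[-1,1)$, the unsatisfiable case gives

$$\alpha(S)\ge\ln(2^j/a_0)+jz+\frac{jz^2}8-\frac{d|z|}{2a_0}.$$

Put $\gamma=\frac12\ln(a_1/a_0)$ and $\lambda=j-\ln(2^j/a_0)+\gamma$. Choose the constant $j$ so large that $\lambda>0$ and $d^2/(2a_0^2j)\le\gamma$. Then

$$\begin{aligned}\text{unsatisfiable:}&\quad\alpha(S)\ge2jb-\lambda&&\text{for every }S,\\ \text{satisfiable:}&\quad\alpha(S)\le j-\lambda-\gamma&&\text{for some }S\text{ with }b=1/2.\end{aligned}\tag{11}$$

By increasing $\lambda$ slightly and decreasing $\gamma$, we may take $e^{-\lambda}$ rational.

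Let $k$ be a large constant and let $M=\lambda k$. The source $X$ consists of $k$ independent enlarged tuples. With probability $1-e^{-M}$, the target $Y$ is a uniformly chosen entry of $X$. Otherwise it is uniform on $[m]$. This source has polynomial size.

In the unsatisfiable case, every posterior satisfies (see Appendix C)

$$\langle\psi(\mathsf Ph)\rangle\le\Big(\frac\lambda{2j}+O\Big(\frac{\ln k}k\Big)\Big)\langle\psi(h)\rangle.\tag{12}$$

The same factor therefore bounds $F_J(R)/R$ for every $R$.

In the satisfiable case, let $B$ be the event that all entries of $X$ lie in the set $S$ of Eq. (11). Take

$$h=(1-e^{-M})\mathbf 1_B/\mu(B)+e^{-M}.$$

Then $e^{-M}\le h\le e^{k\alpha(S)}$, so $\langle\psi(h)\rangle\le k\alpha(S)+M\le k(j-\gamma)$. Outside $S$ we have $\mathsf Ph\le2e^{-M}$. For large $k$, this gives $\langle\psi(\mathsf Ph)\rangle\ge(M-1)/2$.

Use $h$ with a small constant probability $\pi$. The complementary posterior $(1-\pi h)/(1-\pi)$ contributes $O(\pi^2e^{2kj})\le\pi$ to $2J(T;X)$. Set $R=\pi[k(j-\gamma)+1]/2$, choosing $\pi$ so that $R$ is rational. Then

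$$\frac{F_J(R)}R\ge\frac{\lambda k-1}{2k(j-\gamma)+2}.$$

For large fixed $k$, this exceeds the factor in Eq. (12) by a constant. A sufficiently accurate approximation would decide SAT in randomized time $2^{O(\sqrt N)}$, contradicting rETH. ∎

## VII. Rényi solutions on the Shannon information plane

We return to fixed $0<q<1$. Call an encoder *near-optimal at budget $r$* if $H(T;X)\le r$ and $H(T;Y)\ge G(r)/2$. This includes every exact Rényi IB solution, and the encoders of Eq. (9) with $\varepsilon\le1/2$.

**Theorem 4.** *Fix $0<q<1$. For every finite source, every near-optimal encoder satisfies*

$$I(T;Y)\ge\frac{F_1(I(T;X))}{C\ln(1/\mu_{\min})}.$$

*Conversely, for arbitrarily large $n$, there are a source with uniform $X$ and a budget at which every near-optimal encoder satisfies $0<I(T;Y)\le C\,F_1(I(T;X))/\ln n$.*

*Proof.* Put $\Lambda=\ln(1/\mu_{\min})$. Posteriors are at most $1/\mu_{\min}$, and $cf\le\varphi\le C\Lambda f$ on this range. Hence $I(T;X)\le C\Lambda r$ and $G(r)\le CI(T;Y)$. It suffices to show that any $T'=(\pi_t,h_t)$ with $I(T';X)\le C\Lambda r$ has $I(T';Y)\le C\Lambda G(r)$.

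For $z\ge1$, we have $\varphi(z)=\int_1^\infty(z-s)_+\,ds/s$. Together with Eq. (2), this gives

$$\varphi(z)\le Cf(z)+\int_4^\infty(z-s)_+\frac{ds}s\qquad(z\ge0).$$

For a posterior $h$ and $s\ge4$, let $\sigma=(h-s/2)_+$. Since $\langle\sigma\rangle\le1$,

$$(\mathsf Ph-s)_+\le(\mathsf P\sigma-2\langle\sigma\rangle)_+\le\sum_x\mu(x)\sigma(x)(\ell_x-2)_+.$$

The average of the right side over $y$ is at most $C\langle\sigma\omega\rangle$. Also $\int_4^\infty(h-s/2)_+\,ds/s\le\varphi(h)$. Therefore

$$I(T';Y)\le CH(T';Y)+C\langle\rho\omega\rangle,\qquad\rho=\sum_t\pi_t\varphi(h_t).$$

The first term is at most $C\Lambda G(r)$, because $H(T';X)\le C\Lambda r$. For the second, note that $\rho=\sum_t\pi_th_t\ln h_t\le\Lambda$ and $\langle\rho\rangle\le C\Lambda r$. Lemma 1 applied to $\rho/(C\Lambda)$ gives the same bound.

For the converse, let $X=(X_0,\dots,X_d)$ consist of independent fair bits. Let $Y=(i,X_i)$, where $i=0$ with probability $a$ and is otherwise uniform on $\{1,\dots,d\}$. Take $r=1/d$.

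For every $a$, we have $H(X;Y)=1-2^{q-1}$, so $G(r)\ge c/d$. The likelihood ratios of $Y$ and of $X_0$ given $T$ are at most two. A near-optimal encoder thus satisfies

$$c_1/d\le I(T;Y)\le C_1/d,\qquad I(T;X_0)\le C_1/d,$$

with constants independent of $a$ and $d$.

Independence of the bits gives $I(T;Y)\le aI(T;X_0)+I(T;X)/d$. Choosing $a=c_1/(2C_1)$ forces $I(T;X)\ge c_1/2$. At this Shannon rate, a thinned copy of $X_0$ achieves relevance $a\min(c_1/2,\ln2)$. This is larger than $I(T;Y)$ by a factor of order $d$, and $n=2^{d+1}$. ∎

## VIII. Discussion & Conclusion

The choice of correlation measure changes the computational character of the bottleneck. On finite alphabets, each fixed rational Rényi order in $(0,1)$ admits an approximation scheme over all encoders and rates. Under rETH, orders above one and Jeffreys information do not.

The price of memorization explains the threshold. Revealing a uniform input with probability $\theta\le1/2$ costs $O(\theta)$ for $q<1$ and $\theta\ln n$ at $q=1$. For $q>1$, the cost already reaches a constant when $\theta$ is of order $n^{1-q}$. Cheap memorization lets Lemma 2 repair the convex relaxation. It also draws Rényi solutions away from the Shannon frontier, by the logarithmic factor of Theorem 4.

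Our scheme establishes polynomial solvability and is not a practical solver. Its constant grows rapidly as $\varepsilon\to0$ and diverges as $q\to1$, so it gives no approximation scheme for the Shannon problem. The best dependence on $\varepsilon$, and the best approximation factor for the Jeffreys IB, remain open.

## Appendix A: Equation (5) and numerical precision

Put $\Delta=|z-z'|$. If $|z-1|\ge1/4$, then $f(z)\ge c$, and Young's inequality gives

$$f(z)-f(z')\le\Delta+\Delta^q\le c\varepsilon+C\varepsilon^{-2/q}\Delta^2.$$

If $|z-1|<1/4$, then $f'(z)^2\le Cf(z)$, and convexity gives

$$f(z)-f(z')\le|f'(z)|\Delta\le\varepsilon f(z)+C\Delta^2/\varepsilon.$$

This proves Eq. (5).

For the running time, we may assume that $X$ and $Y$ are dependent. Then $G(r)\ge rH(X;Y)\ge2^{-\operatorname{poly}(L)}$, so polynomially many bits of absolute precision suffice. This applies to the singular vectors, the powers and the output probabilities.

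Within the affine space $\sum_vg_v=1$, the point $g_v=1/|\mathcal N|$, $U_v=(1-r/2)/|\mathcal N|$ is the center of a feasible ball of radius $2^{-\operatorname{poly}(L,|\mathcal N|)}$. The objective of (8) is bounded by $2^{\operatorname{poly}(L,|\mathcal N|)}$, because posteriors are at most $1/\mu_{\min}$. The ellipsoid method [16] therefore finds a feasible point within $\varepsilon G(r)$ of the optimum in time polynomial in $L$ and $|\mathcal N|$.

## Appendix B: The critical tradeoff parameter

Convexity of $-\ln(1-z)$ and data processing give $I_q(T;Y)/I_q(T;X)\le H(T;Y)/H(T;X)$. Under strong thinning the first ratio tends to the second. Hence

$$\frac1{\beta_c}=\sup_r\frac{G(r)}r\le\eta:=\sup_{h\ne1}\frac{\langle f(\mathsf Ph)\rangle}{\langle f(h)\rangle}.$$

Take a posterior $h$ whose ratio is at least $(1-\varepsilon)\eta$. If $\|h-1\|_\infty<\varepsilon$, rescale $h-1$ until this norm equals $\varepsilon$. By Taylor expansion of $f$, the ratio changes by a factor $1+O(\varepsilon)$. We may thus assume $\langle f(h)\rangle\ge c\varepsilon^2\mu_{\min}$.

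Use $h$ with probability $\pi=\varepsilon\mu_{\min}$. By Eq. (2), the complementary posterior costs at most

$$C\pi^2\|h-1\|^2\le C\varepsilon\pi\langle f(h)\rangle.$$

This encoder has ratio at least $(1-C\varepsilon)\eta$ and cost at least $r_0=c\varepsilon^3\mu_{\min}^2$. Thinning gives $G(r_0)/r_0\ge(1-C\varepsilon)\eta$. Applying Eq. (9) at $r_0$ therefore approximates $1/\beta_c$ within a factor $1+C\varepsilon$.

## Appendix C: The Jeffreys upper bound

We prove Eq. (12). Here implied constants may depend on $d$, $j$ and $\lambda$, but not on $k$ or $m$. Put

$$\eta=\frac\lambda{2j},\qquad s_0=\ln((d+j)k^2),\qquad\mathcal K=\langle\varphi(h)\rangle,\qquad\mathcal L=\langle h-1-\ln h\rangle.$$

Then $\langle\psi(h)\rangle=\mathcal K+\mathcal L$. Let $\nu=h\mu$, and let $g$ be the density under $\nu$ of a uniformly chosen entry of $X$, relative to the uniform law. Thus $\mathsf Ph=(1-e^{-M})g+e^{-M}$. Let $b_s$ be the fraction of points with $g\le e^{-s}$.

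Relative entropy to a product measure is superadditive. With data processing and convexity, this gives $\langle\varphi(\mathsf Ph)\rangle\le\mathcal K/k$. Treating $z\ge1/2$ and $z<1/2$ separately, we also have

$$\psi(z)\le O(s_0)\varphi(z)+(\ln(1/z)-2s_0)_+.$$

Since $\mathsf Ph\ge e^{-M}$, and $g\le\mathsf Ph$ wherever $\mathsf Ph\le1$, it follows that

$$\langle\psi(\mathsf Ph)\rangle\le O\Big(\frac{\ln k}k\Big)\mathcal K+\int_{2s_0}^Mb_s\,ds.\tag{13}$$

Let $A_s$ be the event that some entry of $X$ lies in $\{g\le e^{-s}\}$. A union bound and independence of the tuples give

$$\nu(A_s)\le(d+j)k\,b_se^{-s},\qquad\mu(A_s)\ge\max\{b_s,\,1-e^{-kb_s}\}.$$

By Markov's inequality, the part of $A_s$ on which $h>e^{s_0-s}$ has $\mu$-measure at most $b_s/k$. Therefore

$$\mu\{h\le e^{s_0-s}\}\ge(1-1/k)(1-e^{-kb_s}).$$

For $z\le1$, we have $z-1-\ln z=\int_0^{\ln(1/z)}(1-e^{-t})\,dt$. Integrating the previous bound yields

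$$\mathcal L\ge(1-1/k)^2\,\Theta,\qquad\Theta:=\int_{2s_0}^M(1-e^{-kb_s})\,ds\le M.\tag{14}$$

Put $b=b_{2s_0}$. Since $z\le(1+z)(1-e^{-z})$ and $b_s\le b$ on the range of integration,

$$\int_{2s_0}^Mb_s\,ds\le(b+1/k)\Theta\le(\eta+1/k)\Theta+(b-\eta)_+M.\tag{15}$$

If $b\le\eta$, Eqs. (13)–(15) prove Eq. (12).

Otherwise, let $S=\{g>e^{-2s_0}\}$. The event that all entries of $X$ lie in $S$ has $\mu$-probability $e^{-k\alpha(S)}$ and $\nu$-probability at least $1-1/k$. Data processing gives

$$\mathcal K\ge(k-1)\alpha(S)-\ln2.$$

As $\alpha(S)\ge b>\eta$, this implies $k\alpha(S)\le(1+O(1/k))\mathcal K$. Finally, Eq. (11) gives

$$(b-\eta)M=\eta k(2jb-\lambda)\le\eta k\alpha(S)\le(\eta+O(1/k))\mathcal K.$$

Substituting into Eqs. (13)–(15) proves Eq. (12).
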